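\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\inner}[2]{\left< {#1}, {#2} \right>}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\Delta^{\varphi}}
\newcommand{\DP}{\Delta^{\Phi}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Inverse Hyperdimensional Transform:\\ Optimal Approximation at Finite Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hyperdimensional transform of Dewulf, Stock and De Baets represents a function by its inner products with $D$ independent random functions. Their approximation theorem states an error of order $l^2$ for the inverse transform on an interval, with $l$ the length scale of the encoding, in the limit $D\to\infty$.
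We extend this to any order of accuracy, any number of variables and finite $D$, and we determine the optimal rate. For functions of smoothness $s>0$ on $[0,1]^d$, we construct a bipolar ($\pm1$-valued) encoding whose uniform error, boundary included, is $O(l^s+(Dl^d)^{-1/2})$. The resulting rate $D^{-s/(2s+d)}$ has no logarithmic factor, and no bipolar encoding improves on it.
The central tool is a fixed-point construction of bipolar encodings that reproduce a prescribed space of step functions exactly. It also determines, up to absolute constants, the optimal mean-square error of bipolar encodings for every bounded class of functions on every finite measure space. In addition, we show that negative correlations are necessary for bipolar encodings to go beyond second order, and that the optimal rate over all real-valued encodings is $D^{-1/2}$ when $s>d/2$.
\end{abstract}

\noindent\textbf{Keywords:} Integral transforms, hyperdimensional computing, bipolar encodings, optimal rates, Kolmogorov widths

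\section{Introduction}

\subsection{The hyperdimensional transform}
Hyperdimensional computing works with long random vectors in which information is spread over all components~\cite{kanerva,thomas}. Bipolar vectors, with entries in $\{-1,1\}$, are a common choice because they can be stored and combined as bit strings. Functions can be represented by hyperdimensional vectors as well~\cite{frady}. Dewulf, Stock and De Baets~\cite{dsb} formulated such a representation as an integral transform. Given a normalized random encoding $\D:X\to\R^D$, they map a function $f$ to a vector $F$, and back, by
\begin{equation}\label{eq:transform}
F=\int_X f(x)\D(x)\dd\mu(x)\,,\qquad \tilde f_D(x)=\inner{F}{\D(x)}\,,
\end{equation}
where $\inner{\cdot}{\cdot}$ is the Euclidean inner product divided by $D$. The transform has been applied to differential equations~\cite{dsb} and to statistical modelling~\cite{dbs}.

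\subsection{Accuracy of the inverse transform}
The quantitative approximation result of~\cite{dsb} is its Theorem~3. It concerns an encoding of an interval with a \emph{length scale} $l$, meaning that two points are positively correlated at distance less than $l$ and uncorrelated otherwise. For twice continuously differentiable $f$, it states that
\begin{equation}\label{eq:source}
\lim_{D\to\infty}\tilde f_D(x)=f(x)+O(l^2)\,.
\end{equation}
The subsequent paper~\cite{dbs} quotes the same bound and treats $l$ as a parameter that trades bias against variance. We know of no sharper result for this transform. Three questions remain:
\begin{itemize}
\item[(i)] {\em Order}: can smoother functions be recovered more accurately, also in several variables and at the boundary? For the triangular encoding of~\cite{dsb}, Eq.~\eqref{eq:source} in fact fails at the endpoints (Example~\ref{ex:boundary}).
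\item[(ii)] {\em Finite dimensionality}: how large is the uniform error for a given $D$?
\item[(iii)] {\em Optimality}: what is the smallest error that an encoding can achieve?
\end{itemize}
For bipolar encodings, one cannot simply prescribe a higher-order kernel as in nonparametric statistics~\cite{tsybakov}. Not every correlation function is realized by a bipolar process~\cite{yu}, and the process must also admit a normalization function.

\subsection{Further outline}
Section~\ref{sec:encoding} fixes the setting. In Section~\ref{sec:exact}, we construct normalized bipolar encodings for which the limiting inverse transform is exact on a prescribed subspace. Section~\ref{sec:meansquare} uses them to find the optimal mean-square error for an arbitrary bounded class of functions.

Section~\ref{sec:uniform} contains the main result, Theorem~\ref{th:main}. For every $s>0$, there is a bipolar encoding of $[0,1]^d$, uncorrelated beyond distance $l$, with
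\[
\Big(\E\sup_{x}|\tilde f_D(x)-f(x)|^2\Big)^{1/2}\le C\Big(l^s+\frac1{\sqrt{Dl^d}}\Big)\|f\|_{C^s}\,.
\]
Balancing the two terms gives $D^{-s/(2s+d)}$, which is optimal among all bipolar encodings (Corollary~\ref{cor:rate}). Section~\ref{sec:other} treats non-negative kernels and real-valued encodings. In the case $d=1$, $s=2$ of Eq.~\eqref{eq:source}, the optimal rate turns out to be $D^{-2/5}$ for bipolar encodings and $D^{-1/2}$ for arbitrary ones. Finally, Section~\ref{sec:connections} relates our results to other randomized methods.

\section{Hyperdimensional encoding}\label{sec:encoding}
In this section, we recall the framework of~\cite{dsb} and compute the mean-square error. Throughout, $(X,\mathcal A,\mu)$ is a measure space with $0<\mu(X)<\infty$, and $1_X$ is the constant function $1$. We write $(f,g)$ and $\|f\|_2$ for the inner product and norm of $L^2(X)$, and $\|f\|_\infty=\sup_{x\in X}|f(x)|$. The unscaled Euclidean product and norm are $a\cdot b$ and $|a|$. For self-adjoint operators, $A\preceq B$ means that $B-A$ is positive semidefinite. We set $\sign(0)=1$.

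\begin{definition}
Let $\{\Phi(x)\mid x\in X\}$ be a jointly measurable stochastic process with values in a bounded set $S\subset\R$, and let $n:X\to\R_{>0}$ be measurable. Put
\[
\DP=\Phi/n\,,\qquad k(x,x')=\E\big[\DP(x)\DP(x')\big]\,,
\]
and assume that $\E\|\DP\|_2^4<\infty$. We call $n$ a normalization function if
\[
\int_X k(x,x')\dd\mu(x')=1\,,\quad\text{for all }x\in X\,.
\]
In that case, $\D=[\varphi_1/n,\ldots,\varphi_D/n]^{\mathrm T}$, with $\varphi_1,\ldots,\varphi_D$ independent samples of $\Phi$, is called an encoding with kernel $k$. It is bipolar if $S=\{-1,1\}$.
\end{definition}

All encodings in this paper are thus normalized. The moment condition holds whenever $\DP$ is bounded. In the bipolar case, it only says that the components $\D_i$ belong to $L^2(X)$.

Let $\K$ be the integral operator with kernel $k$. Since $(f,\K f)=\E(f,\DP)^2$, it is positive semidefinite, with trace
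\[
T:=\tr\K=\E\|\DP\|_2^2\,.
\]
Normalization reads $\K1_X=1_X$, so $T\ge1$. By Eq.~\eqref{eq:transform} and the law of large numbers,
\begin{equation}\label{eq:mean}
\tilde f_D=\frac1D\sum_{i=1}^D(f,\D_i)\,\D_i\,,\qquad \tilde f:=\lim_{D\to\infty}\tilde f_D=\E\tilde f_D=\K f\,.
\end{equation}
In all error bounds, $f$ is fixed and the expectation is over the encoding.

\begin{proposition}\label{prop:risk}
For every encoding and every $f\in L^2(X)$,
\begin{equation}\label{eq:risk}
\E\|\tilde f_D-f\|_2^2=\|f-\K f\|_2^2+\frac1D\Big(\E\big[(f,\DP)^2\|\DP\|_2^2\big]-\|\K f\|_2^2\Big)\,.
\end{equation}
For a bipolar encoding, $T=\int_X n^{-2}\dd\mu$ and
\begin{equation}\label{eq:bipolarrisk}
\E\|\tilde f_D-f\|_2^2=(f,Q(\K)f)\,,\qquad Q(\lambda)=(1-\lambda)^2+\frac{\lambda(T-\lambda)}D\,.
\end{equation}
\end{proposition}

\begin{proof}
Eq.~\eqref{eq:risk} is the bias--variance decomposition for the average in Eq.~\eqref{eq:mean}. For a bipolar encoding, $\|\DP\|_2^2=\int_X n^{-2}\dd\mu$ is not random, so the expectation on the right-hand side of Eq.~\eqref{eq:risk} equals $T(f,\K f)$.
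\end{proof}

A good bipolar encoding should therefore act as the identity on the functions of interest and have a small trace.

\section{Exact inversion on a subspace}\label{sec:exact}
In this section, we show that these two demands are compatible. An operator $\K$ that is the identity on an $N$-dimensional space has trace at least $N$. Requiring the encoding to be bipolar costs at most a factor $\pi/2$.

\begin{definition}
A step space is a linear space $V$ of functions, containing $1_X$, that are all constant on the cells of one finite partition of $X$ into sets of positive measure.
\end{definition}

On a finite universe with the counting measure, every subspace containing $1_X$ is a step space. The bounds below do not depend on the partition.

\begin{theorem}\label{th:exact}
Let $V$ be a step space with orthonormal basis $u_1,\ldots,u_N$, let $u=(u_1,\ldots,u_N)$, and let $G$ be a standard Gaussian vector in $\R^N$. There is a function $a:X\to\R^N\setminus\{0\}$, constant on the cells of the partition, such that the bipolar process $\Phi(x)=\sign(a(x)\cdot G)$ has the normalization function $n(x)=\sqrt{2/\pi}\,/\,|a(x)|$, and
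\begin{itemize}
\item[(i)] $(\K v)(x)=v(x)$ for all $v\in V$ and $x\in X$;
\item[(ii)] $0\preceq\K\preceq I$;
\item[(iii)] $T\le\frac\pi2N$;
\item[(iv)] $1/n(x)\le15\,|u(x)|$ for all $x\in X$.
\end{itemize}
\end{theorem}

The proof splits the arcsine into a linear part and a positive semidefinite remainder, as in Nesterov's $\pi/2$ theorem~\cite{nesterov}. We then choose $a$ by a fixed-point argument so that the linear part compensates for its own remainder.

\begin{proof}
Identify a cellwise constant function $a:X\to\R^N$ with the operator $A:\R^N\to L^2(X)$ given by $(Ay)(x)=a(x)\cdot y$. The function $u$ corresponds to an isometry $U$ with range $V$. The operators of this form with $\|A\|\le1$ form a compact convex subset $\mathcal B$ of a finite-dimensional space.

\emph{The remainder.} On $[-1,1]$, we have $\arcsin\tau=\tau+\sum_{m\ge1}c_m\tau^{2m+1}$, with $c_m>0$ and
\[
\beta:=\sum_{m\ge1}c_m=\frac\pi2-1<1\,.
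\]
For $A\in\mathcal B$, let $\hat a=a/|a|$, with $\hat a=0$ where $a=0$. Let $\mathcal R_A$ be the integral operator with kernel
\[
R_A(x,x')=|a(x)|\,|a(x')|\,(\arcsin\tau-\tau)\,,\qquad\tau=\hat a(x)\cdot\hat a(x')\,.
\]
It depends continuously on $A$, also where $a$ vanishes, because the last factor is bounded. Denote the coordinates of the $2m$-th tensor power of $\hat a(x)$ by $b_{m,\nu}(x)$. Then $\sum_\nu b_{m,\nu}(x)^2\le1$ and
\begin{equation}\label{eq:gram}
R_A(x,x')=\sum_{m\ge1}c_m\sum_\nu\big(b_{m,\nu}(x)a(x)\big)\cdot\big(b_{m,\nu}(x')a(x')\big)\,.
\end{equation}
Hence, for $g\in L^2(X)$,
\begin{equation}\label{eq:remainder}
0\le(g,\mathcal R_Ag)=\sum_{m\ge1}c_m\sum_\nu|A^*(b_{m,\nu}\,g)|^2\le\beta\|g\|_2^2\,.
\end{equation}

\emph{The fixed point.} Put $\mathcal C_A=I-\mathcal R_A$ and $M_A=U^*\mathcal C_AU$. By Eq.~\eqref{eq:remainder}, both lie between $(1-\beta)I$ and $I$. The map
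\[
\Gamma(A)=\mathcal C_AUM_A^{-1/2}
\]
is therefore continuous, and the range of $\Gamma(A)$ consists of cellwise constant functions. Since $\mathcal C_A^2\preceq\mathcal C_A$,
\[
\Gamma(A)^*\Gamma(A)=M_A^{-1/2}U^*\mathcal C_A^2UM_A^{-1/2}\preceq I\,.
\]
Thus $\Gamma$ maps $\mathcal B$ into itself and has a fixed point $A$ by Brouwer's theorem. We fix this $A$ and drop the subscripts.

The operator $\mathcal C^{1/2}UM^{-1/2}$ is an isometry. If $\Pi$ is the orthogonal projection onto its range, then $AA^*=\mathcal C^{1/2}\Pi\,\mathcal C^{1/2}\preceq\mathcal C$. Moreover, $AA^*U=\mathcal CUM^{-1}U^*\mathcal CU=\mathcal CU$. Consequently, $\K:=AA^*+\mathcal R$ satisfies
\[
0\preceq\K\preceq I\,,\qquad\K U=U\,.
\]
The second identity holds at every point, because the cells have positive measure.

\emph{The encoding.} The kernel of $\K$ is $|a(x)|\,|a(x')|\arcsin\tau$. As $\K1_X=1_X$, the function $a$ vanishes nowhere. The signs $\Phi(x)$ and $\Phi(x')$ differ with probability $\arccos(\tau)/\pi$, which gives Grothendieck's identity $\E[\Phi(x)\Phi(x')]=\frac2\pi\arcsin\tau$. So $\K$ is the operator associated with $\Phi/n$, the function $n$ is a normalization function, and (i) and (ii) hold. Also, $T=\frac\pi2\tr(A^*A)\le\frac\pi2N$, which is (iii).

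For (iv), fix $x$ and let $v=UM^{-1/2}\hat a(x)\in V$. Then $\|v\|_2\le(1-\beta)^{-1/2}$, and the fixed-point equation gives
\[
|a(x)|=(\mathcal Cv)(x)=v(x)-(\mathcal Rv)(x)\,.
\]
Here $|v(x)|\le|u(x)|\,\|v\|_2$. By Eq.~\eqref{eq:gram}, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:remainder},
\[
|(\mathcal Rv)(x)|^2\le R(x,x)\,(v,\mathcal Rv)\le\beta^2|a(x)|^2\|v\|_2^2\,.
\]
It follows that $(\sqrt{1-\beta}-\beta)\,|a(x)|\le|u(x)|$. Since $\sqrt{1-\beta}-\beta>0.084$ and $\sqrt{\pi/2}<1.26$, we obtain (iv).
\end{proof}

The constant in (iii) cannot be lowered. We adapt the Gaussian example that shows sharpness in the little Grothendieck inequality; see~\cite{alon}.

\begin{proposition}
Let $X=\R^m$ carry the standard Gaussian measure. There is a step space $V$ of dimension $m+1$ such that every bipolar encoding with $\K v=v$ for all $v\in V$ has
\[
T\ge m\,\big(\sqrt{2/\pi}+2m^{-1/4}\big)^{-2}\,.
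\]
\end{proposition}

\begin{proof}
Choose a step function $\eta$ on $\R$ such that $u_i(x)=\eta(x_i)$ has mean $0$ and variance $1$, and $\|u_i-x_i\|_2\le m^{-1/4}$. Let $V$ be spanned by $1_X,u_1,\ldots,u_m$. The random vector $Z$ with components $Z_i=(u_i,\DP)$ satisfies $\E[Z_iZ_j]=(u_i,\K u_j)=\delta_{ij}$. The functions $u_i-x_i$ are orthogonal, so
\[
|Z|^2=\Big(\sum_iZ_iu_i,\DP\Big)\le\int_X\frac{|Z\cdot x|}{n(x)}\dd\mu(x)+m^{-1/4}\sqrt T\,|Z|\,.
\]
Taking expectations gives $m\le\sqrt T\,(\|H\|_2+m^{1/4})$, with $H(x)=\E|Z\cdot x|$. Standard Gaussian variables $g,g'$ with correlation $\tau$ satisfy $\E|gg'|\le2/\pi+|\tau|$, as one sees by writing $g'=\tau g+\sqrt{1-\tau^2}\,g''$ with $g''$ independent of $g$. With $Z'$ an independent copy of $Z$, we get
\[
\|H\|_2^2\le\tfrac2\pi(\E|Z|)^2+\E|Z\cdot Z'|\le\tfrac2\pi m+\sqrt m\,.
\]
Hence $m\le\sqrt T\,(\sqrt{2m/\pi}+2m^{1/4})$.
\end{proof}

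\section{Approximation properties in mean square}\label{sec:meansquare}
In this section, we determine the best accuracy of bipolar encodings on a non-empty bounded class $\F\subset L^2(X)$. No further assumption on $X$ or $\F$ is needed.

\begin{definition}
Let $\rho=\sup_{f\in\F}\|f\|_2$. For integers $N\ge0$ and $D\ge1$, define
\[
w_N(\F)=\inf_V\sup_{f\in\F}\dist(f,V)\,,\qquad e_D(\F)=\inf_{\D}\sup_{f\in\F}\big(\E\|\tilde f_D-f\|_2^2\big)^{1/2}\,.
\]
The first infimum is over the subspaces of $L^2(X)$ that contain $1_X$ and have dimension at most $N+1$. The second is over all bipolar encodings of dimensionality $D$.
\end{definition}

Note that $w_N(\F)$ lies between the usual Kolmogorov widths of orders $N+1$ and $N$.

\begin{theorem}\label{th:widths}
With $W=\inf_{N\ge0}\big(w_N(\F)^2+\rho^2N/D\big)$, we have
\[
\tfrac18\,W\le e_D(\F)^2\le(\pi-1)\,W\,.
\]
\end{theorem}

\begin{proof}
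For the lower bound, take any bipolar encoding. Let $V$ be spanned by the eigenfunctions of $\K$ with eigenvalue greater than $1/2$. It contains $1_X$ and has some finite dimension $N+1$. An eigenvalue $\lambda\le1/2$ has $Q(\lambda)\ge1/4$. An eigenvalue $\lambda>1/2$ has $T-\lambda\ge N/2$, so $Q(\lambda)\ge N/(4D)$. With $P$ the orthogonal projection onto $V$, Eq.~\eqref{eq:bipolarrisk} gives
\[
4\,\E\|\tilde f_D-f\|_2^2\ge\|f-Pf\|_2^2+\frac ND\|Pf\|_2^2\,.
\]
If $N\le D$, the supremum of the right-hand side over $\F$ is at least $\max(w_N(\F)^2,\rho^2N/D)\ge W/2$. If $N>D$, it is at least $\rho^2\ge w_0(\F)^2\ge W$.

For the upper bound, let $1_X\in V$, $\dim V\le N+1$ and $\varepsilon>0$. Approximate a basis of $V$ by simple functions, keeping $1_X$ as a basis element and merging null cells with a cell of positive measure. This gives a step space $V'$ of dimension at most $N+1$ with $\dist(v,V')\le\varepsilon\|v\|_2$ for $v\in V$. Hence $\dist(f,V')\le\dist(f,V)+\varepsilon\rho$ for $f\in\F$.

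If $N\ge1$, we use the encoding of Theorem~\ref{th:exact} for $V'$, which has $T-1\le\frac\pi2(N+1)-1\le(\pi-1)N$. If $N=0$, we use a random constant sign and $n=\sqrt{\mu(X)}$, so that $T-1=0$. In both cases, $\K$ is the identity on $V'$ and has its spectrum in $[0,1]$. The function $Q$ is convex, with $Q(0)=1$ and $Q(1)=(T-1)/D$, so $Q\le1+(T-1)/D$ on $[0,1]$. Applying Eq.~\eqref{eq:bipolarrisk} on $V'$ and on its orthogonal complement yields
\[
\E\|\tilde f_D-f\|_2^2\le\dist(f,V')^2+\frac{(\pi-1)N}D\|f\|_2^2\,.
\]
It remains to take the supremum over $f$ and the infimum over $\varepsilon$, $V$ and $N$.
\end{proof}

\begin{example}
If $\F$ is the unit ball of an $(N+1)$-dimensional subspace containing $1_X$, then $e_D(\F)^2\asymp\min(1,N/D)$. If $w_N(\F)\asymp e^{-\gamma N}$ with $\gamma>0$, then $e_D(\F)\asymp\sqrt{\log(D)/D}$ for $D\ge2$. If $w_N(\F)\asymp(N+1)^{-\gamma}$, then $e_D(\F)\asymp D^{-\gamma/(2\gamma+1)}$.
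\end{example}

\section{Approximation properties in the uniform norm}\label{sec:uniform}
In this section and the next, we assume that $X=[0,1]^d$, with the Lebesgue measure and the distance $|x-x'|_\infty=\max_i|x_i-x_i'|$. When $X$ is divided into cubes, these are half-open, except that the upper faces of $X$ belong to the adjacent cubes. The letters $c$ and $C$ denote positive constants that depend only on $d$ and on the smoothness $s$, and that may change from line to line.

\begin{definition}
Let $s>0$ and let $r$ be the largest integer strictly smaller than $s$. The space $C^s$ consists of the $r$ times continuously differentiable functions on $X$ whose derivatives of order $r$ are H\"older continuous with exponent $s-r$. The norm $\|f\|_{C^s}$ is the maximum of these H\"older constants and of the uniform norms of all derivatives of order at most $r$. The unit ball is denoted by $\F^s$.
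\end{definition}

The case $s=2$ includes all twice continuously differentiable functions. To control the noise uniformly, we use a standard consequence of Dudley's entropy bounds. Recall that the VC dimension of $\mathcal Y\subset\{-1,1\}^m$ is the largest number of coordinates on which the elements of $\mathcal Y$ realize all sign patterns.

\begin{proposition}\label{prop:vc}
Let $\mathcal Y\subset\{-1,1\}^m$ be non-empty with VC dimension at most $\nu$, where $\nu\ge1$. Let $\sigma_1,\ldots,\sigma_m$ be independent Rademacher variables. For all $\xi\in\R^m$, and with an absolute constant $C$,
\[
\E\max_{y\in\mathcal Y}\Big(\sum_i\sigma_i\xi_iy_i\Big)^2\le C\nu\,|\xi|^2\,.
\]
\end{proposition}

\begin{proof}
We may assume that $|\xi|=1$. The process $Z_y=\sum_i\sigma_i\xi_iy_i$ has sub-Gaussian increments for the pseudometric $(\sum_i\xi_i^2(y_i-y_i')^2)^{1/2}$, whose diameter is at most $2$. For $0<\varepsilon<2$, the set $\mathcal Y$ is covered by $(4/\varepsilon)^{C\nu}$ balls of radius $\varepsilon$~\cite[Theorem~8.3.18]{vershynin}. The tail form of Dudley's inequality~\cite[Theorem~8.1.6]{vershynin} then gives $\max_{y,y'}|Z_y-Z_{y'}|\le C(\sqrt\nu+t)$ with probability at least $1-2e^{-t^2}$. Integrate over $t\ge0$ and use $\E Z_y^2=1$ for one fixed $y$.
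\end{proof}

\begin{theorem}\label{th:main}
Let $s>0$ and $l=2^{-J}$, with $J\ge0$ an integer. There is a zero-centered bipolar process on $[0,1]^d$, with a normalization function, such that $k(x,x')=0$ whenever $|x-x'|_\infty>l$, and such that, for all $f\in C^s$ and all $D\ge1$,
\begin{align}
\|\tilde f-f\|_\infty&\le C\,l^s\,\|f\|_{C^s}\,,\label{eq:bias}\\
\big(\E\|\tilde f_D-f\|_\infty^2\big)^{1/2}&\le C\Big(l^s+\frac1{\sqrt{Dl^d}}\Big)\|f\|_{C^s}\,.\label{eq:main}
\end{align}
\end{theorem}

\begin{proof}
By homogeneity, we may assume that $\|f\|_{C^s}\le1$.

\emph{Encoding a single cube.} Let $\mathcal P$ be the space of polynomials of degree at most $r$ on $[0,1]^d$. For $1/h$ an integer, let $E_h$ replace a function by its averages over the cubes of side $h$. Since $\mathcal P$ is finite-dimensional, there is a constant $C_0$, depending only on $s$ and $d$, with
\[
\|p\|_\infty\le C_0\|p\|_2\,,\qquad\|p-E_hp\|_\infty\le C_0h\|p\|_2\,,\quad\text{for all }p\in\mathcal P\,.
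\]
Fix $h\le\min(l^s,1/(2C_0))$. Then $\|E_hp\|_2\ge\|p\|_2/2$, so $V=E_h\mathcal P$ is a step space of dimension $N=\dim\mathcal P$ on which $\|v\|_\infty\le2C_0\|v\|_2$. Equivalently, $|u(t)|\le2C_0$ for all $t$. Theorem~\ref{th:exact} provides a process $\Theta(t)=\sign(a(t)\cdot G)$ with a normalization function $n_0$ such that
\[
1/n_0\le B:=30\,C_0\,.
\]
Its kernel $k_0$ satisfies $|k_0|\le B^2$, and its operator $\K_0$ is the identity on $V$. Note that $N$ and $B$ do not depend on $l$.

\emph{Encoding the whole domain.} Divide $X$ into cubes of side $l$, indexed by $z\in\{0,\ldots,2^J-1\}^d$. Write a point of cube $z$ as $x=l(z+t)$, with $t\in[0,1]^d$, and put $f_z(t)=f(l(z+t))$. Expand $z=\sum_{j=1}^J2^{J-j}b_j$ with digit vectors $b_j\in\{0,1\}^d$. The Walsh functions
\[
\chi_\omega(z)=(-1)^{\omega_1\cdot b_1+\cdots+\omega_J\cdot b_J}\,,\qquad\omega=(\omega_1,\ldots,\omega_J)\in(\{0,1\}^d)^J\,,
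\]
are orthonormal for the uniform probability measure on the indices $z$. Draw $\omega$ uniformly, independently of $G$, and define
\begin{equation}\label{eq:encoding}
\Phi(x)=\chi_\omega(z)\,\Theta(t)\,,\qquad n(x)=l^{d/2}n_0(t)\,.
\end{equation}
This process is bipolar and zero-centered. Since $\E[\chi_\omega(z)\chi_\omega(z')]=\delta_{z,z'}$,
\[
k(x,x')=l^{-d}\delta_{z,z'}\,k_0(t,t')\,,\qquad(\K f)(x)=(\K_0f_z)(t)\,.
\]
Hence $n$ is a normalization function and $k$ vanishes at distances greater than $l$.

\emph{The bias.} By Taylor's theorem, for each $z$ there is a $p\in\mathcal P$ with $\|f_z-p\|_\infty\le Cl^s$, and therefore $\|p\|_2\le C$. Then $v=E_hp\in V$ satisfies $\|f_z-v\|_\infty\le Cl^s$, and
\[
\|\K_0f_z-f_z\|_\infty=\|(\K_0-I)(f_z-v)\|_\infty\le(B^2+1)\,Cl^s\,.
\]
This proves Eq.~\eqref{eq:bias}.

\emph{The components of the transform.} Define the level $L(\omega)$ as the largest $j$ with $\omega_j\ne0$, and $L(0)=0$. Let $\alpha=\min(s,1)$. We claim that
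\begin{equation}\label{eq:levels}
\E\big[(f,\DP)^2\,\mathbf 1_{\{L(\omega)=j\}}\big]\le C\,4^{-\alpha j}\,,\qquad0\le j\le J\,.
\end{equation}
Let $\hat f(\omega,t)=l^d\sum_zf_z(t)\chi_\omega(z)$ be the Walsh coefficients of $z\mapsto f_z(t)$. Then
\[
(f,\DP)^2=l^{-d}\Big(\int_{[0,1]^d}\hat f(\omega,t)\frac{\Theta(t)}{n_0(t)}\dd t\Big)^2\le B^2l^{-d}\int_{[0,1]^d}\hat f(\omega,t)^2\dd t\,.
\]
Each $\omega$ has probability $l^d$, so the left-hand side of Eq.~\eqref{eq:levels} is at most $B^2\sup_t\sum_{L(\omega)=j}\hat f(\omega,t)^2$. For $j=0$, this is at most $B^2$. For $j\ge1$, let $\bar z$ be obtained from $z$ by setting $b_j,\ldots,b_J$ to zero. The function $z\mapsto f_{\bar z}(t)$ does not depend on $b_j$, so it is orthogonal to all Walsh functions of level $j$. Also, $l|z-\bar z|_\infty\le2^{1-j}$, so $|f_z(t)-f_{\bar z}(t)|\le C2^{-\alpha j}$. Bessel's inequality, applied to this difference, proves Eq.~\eqref{eq:levels}.

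\emph{The noise.} Let $(\omega^i,G^i)$ be the variables that define the sample $\varphi_i$. Put $F_i=(f,\D_i)$ and $I_j=\{i\mid L(\omega^i)=j\}$. All sample functions are constant on the cubes of side $lh$, so the suprema below are finite maxima. Let $\sigma_i$ be independent Rademacher variables, independent of the encoding. Symmetrization, the bound $1/n\le Bl^{-d/2}$ and Minkowski's inequality give
\begin{equation}\label{eq:sym}
\big(\E\|\tilde f_D-\tilde f\|_\infty^2\big)^{1/2}\le\frac{2B}{D\,l^{d/2}}\sum_{j=0}^J\bigg(\E\sup_{x\in X}\Big(\sum_{i\in I_j}\sigma_iF_i\varphi_i(x)\Big)^2\bigg)^{1/2}.
\end{equation}
Condition on the encoding and consider $\mathcal Y_j=\{(\varphi_i(x))_{i\in I_j}\mid x\in X\}$. Fix $m$ indices in $I_j$. On these indices, the factors $\chi_{\omega^i}(z)$ depend only on $b_1,\ldots,b_j$ and produce at most $2^{jd}$ sign patterns. The factors $\sign(a(t)\cdot G^i)$ produce at most $(m+1)^N$ patterns by the Sauer--Shelah lemma, since half-spaces through the origin of $\R^N$ have VC dimension $N$. All $2^m$ patterns can therefore occur only if
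\[
2^m\le2^{jd}(m+1)^N\,,
\]
which forces $m\le C(j+1)$. Thus $\mathcal Y_j$ has VC dimension at most $C(j+1)$. By Proposition~\ref{prop:vc} and Eq.~\eqref{eq:levels}, the $j$-th expectation in Eq.~\eqref{eq:sym} is at most
\[
C(j+1)\,\E\sum_{i\in I_j}F_i^2\le C(j+1)\,D\,4^{-\alpha j}\,.
\]
As $\sum_{j\ge0}\sqrt{j+1}\,2^{-\alpha j}$ converges, the right-hand side of Eq.~\eqref{eq:sym} is at most $C(Dl^d)^{-1/2}$. Together with Eq.~\eqref{eq:bias}, this proves Eq.~\eqref{eq:main}.
\end{proof}

\begin{remark}
In the language of hyperdimensional computing, Eq.~\eqref{eq:encoding} binds one random vector for each non-zero binary digit of $z$ with a vector that encodes the position $t$ inside the cube. Independent vectors for all cubes would give the same kernel. The digit structure is what makes the VC dimension depend on the level $j$ instead of on $J$, which avoids a factor $\sqrt{\log(1/l)}$ in the proof.
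\end{remark}

\begin{corollary}\label{cor:rate}
For all $s>0$ and $D\ge1$, with the infimum over all bipolar encodings,
\[
c\,D^{-\frac s{2s+d}}\le e_D(\F^s)\le\inf_{\D}\sup_{f\in\F^s}\big(\E\|\tilde f_D-f\|_\infty^2\big)^{1/2}\le C\,D^{-\frac s{2s+d}}\,.
\]
\end{corollary}

\begin{proof}
The middle inequality is clear. The last one is Theorem~\ref{th:main} with $l$ within a factor $2$ of $D^{-1/(2s+d)}$.

For the first, we use the classical lower bound for widths. Given $N$, let $m$ be the smallest integer with $m^d\ge2(N+1)$. Fix a smooth function $\psi\neq0$ with compact support in $(0,1)^d$, and let $\psi_z(x)=m^{-s}\psi(mx-z)$ for $z\in\{0,\ldots,m-1\}^d$. If $\psi$ is scaled to be small enough, independently of $m$, then all sums $\sum_z\pm\psi_z$ belong to $\F^s$. The $\psi_z$ are orthogonal and have equal norms. For any $V$ of dimension at most $N+1$, the average of $\dist(\sum_z\pm\psi_z,V)^2$ over the signs is therefore
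\[
\sum_z\dist(\psi_z,V)^2\ge(m^d-N-1)\,m^{-2s-d}\|\psi\|_2^2\ge c\,m^{-2s}\,.
\]
So $w_N(\F^s)\ge c(N+1)^{-s/d}$, while $\rho=1$. Distinguishing between $N\ge D^{d/(2s+d)}$ and $N<D^{d/(2s+d)}$ gives $W\ge cD^{-2s/(2s+d)}$, and Theorem~\ref{th:widths} applies.
\end{proof}

\section{Extensions to other encodings}\label{sec:other}
In this section, we examine the role of two features of Theorem~\ref{th:main}: its kernel may change sign, and its encoding is bipolar.

\subsection{Non-negative kernels}
The parameter $l$ in Theorem~\ref{th:main} bounds the range of the correlations, but these need not be positive, as they are for a length scale in~\cite{dsb}. For $s>2$, this is unavoidable. The reason is a version of Korovkin's saturation phenomenon for positive operators~\cite{korovkin}.

\begin{proposition}
For every bipolar encoding of $[0,1]^d$ with $k\ge0$, one of the coordinate functions $f(x)=x_i$ satisfies
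\[
\big(\E\|\tilde f_D-f\|_2^2\big)^{1/2}\ge c\,D^{-2/(4+d)}\,.
\]
\end{proposition}

\begin{proof}
The kernel is a symmetric probability density on $X\times X$ with uniform marginals, and $k(x,x')\le\frac12(n(x)^{-2}+n(x')^{-2})$. With $h=\frac12(2T)^{-1/d}$, the set $\{|x-x'|_\infty\le h\}$ thus has mass at most $(2h)^dT=1/2$. Writing $f_i(x)=x_i$, we obtain
\[
\sum_{i=1}^d(f_i,f_i-\K f_i)=\frac12\int_X\int_X|x-x'|^2k(x,x')\dd x\dd x'\ge\frac{h^2}4\,.
\]
So $\|f-\K f\|_2\ge h^2/(4d)$ for some $f=f_i$. The operator $\K(TI-\K)$ is positive semidefinite and has the eigenfunction $1_X$ with eigenvalue $T-1$. Since $(f,1_X)=1/2$, Eq.~\eqref{eq:bipolarrisk} gives
\[
\E\|\tilde f_D-f\|_2^2\ge c\,T^{-4/d}+\frac{T-1}{4D}\,.
\]
Use the second term if $T\ge2D^{d/(4+d)}$, and the first term otherwise.
\end{proof}

\begin{example}\label{ex:boundary}
Consider the triangular encoding of $[0,1]$ from~\cite[Example~1]{dsb}, with $\E[\Phi(x)\Phi(x')]=\max(0,1-|x-x'|/l)$ and $l\le1/2$. Any normalization function satisfies
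\[
n(x)=\int_0^1\frac{\max(0,1-|x-x'|/l)}{n(x')}\dd x'\,.
\]
Let $m$ be the integral of $1/n$ over a subinterval of length $l/2$. On that subinterval, $n\ge m/2$, so $m\le l/m$. Four such subintervals cover the support of the integrand, and hence $n\le4\sqrt l$ everywhere. For $f(x)=x$, we find
\[
\tilde f(0)-f(0)\ge\frac1{16\,l}\int_0^lx'\Big(1-\frac{x'}l\Big)\dd x'=\frac l{96}\,.
\]
Thus Eq.~\eqref{eq:source} does not hold at the endpoints for this encoding, whereas Eq.~\eqref{eq:bias} holds on the closed domain for ours.
\end{example}

\subsection{Real-valued encodings}
If the set $S$ is unrestricted, then $\|\DP\|_2$ may be random, and the variance in Eq.~\eqref{eq:risk} can be reduced by importance sampling, in the spirit of~\cite{barron}. We apply this to multiwavelets of Alpert's type~\cite{alpert}.

\begin{theorem}
Let $s>d/2$ and $D\ge1$. With the infimum over all encodings,
\[
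\frac1{\sqrt{12(D+1)}}\le\inf_{\D}\sup_{f\in\F^s}\big(\E\|\tilde f_D-f\|_\infty^2\big)^{1/2}\le\frac C{\sqrt D}\,.
\]
\end{theorem}

\begin{proof}
The functions $1_X$ and $\sqrt3(2x_1-1)$ are orthonormal and have $C^s$ norm at most $\sqrt{12}$. Given an encoding, Bessel's inequality shows that one of them, say $g$, satisfies $\E[(g,\DP)^2/\|\DP\|_2^2]\le1/2$, where $0/0=0$. Put $\kappa=(g,\K g)=\E(g,\DP)^2$. The Cauchy--Schwarz inequality gives $\E[(g,\DP)^2\|\DP\|_2^2]\ge2\kappa^2$ and $\|\K g\|_2\ge\kappa$. By Eq.~\eqref{eq:risk},
\[
\E\|\tilde g_D-g\|_2^2\ge1-2\kappa+\Big(1+\frac1D\Big)\kappa^2\ge\frac1{D+1}\,,
\]
which proves the lower bound.

For the upper bound, let $V_j$ consist of the functions that are polynomials of degree at most $r$ on each dyadic cube of side $2^{-j}$. Choose orthonormal bases $\Psi_0$ of $V_0$ and $\Psi_1$ of $V_1\ominus V_0$. Dilating and translating $\Psi_1$ gives an orthonormal basis $\Psi_j$ of $V_j\ominus V_{j-1}$. The set $\Psi_j$ has at most $C2^{jd}$ elements, of which at most $C$ are non-zero at any point, and $\|\psi\|_\infty\le C2^{jd/2}$ for $\psi\in\Psi_j$. For $j\ge1$, each $\psi\in\Psi_j$ lives on one cube of side $2^{1-j}$ and is orthogonal to the polynomials of degree at most $r$. Taylor's theorem therefore gives
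\[
|(f,\psi)|\,\|\psi\|_\infty\le C2^{-js}\,,\quad\text{for all }f\in\F^s,\ \psi\in\Psi_j,\ j\ge0\,.
\]

Let $J$ be the largest integer with $2^{2sJ}\le D$, and let $\gamma=s+d/2$, so that $d<\gamma<2s$. Draw $\psi\in\Psi_0\cup\cdots\cup\Psi_J$ with probability $p_\psi$ proportional to $2^{-\gamma j}$ for $\psi\in\Psi_j$. Since $\gamma>d$, we have $p_\psi\ge c2^{-\gamma j}$, and hence $Dp_\psi\ge c$. Set $\Phi=\pm\psi/\sqrt{p_\psi}$, with an independent random sign, and $n=1$. Then $\K$ is the orthogonal projection onto $V_J$. In particular, the encoding is normalized. This projection acts separately on each cube and is bounded by $C$ in the uniform norm, so $\|\K f-f\|_\infty\le C2^{-Js}\le CD^{-1/2}$.

Let $m_\psi$ count how often $\psi$ occurs among the $D$ samples, and put $Y_\psi=(m_\psi-Dp_\psi)/\sqrt{Dp_\psi}$. Then
\[
\tilde f_D-\K f=\sum_{j=0}^J\sum_{\psi\in\Psi_j}\frac{Y_\psi}{\sqrt{Dp_\psi}}\,(f,\psi)\,\psi\,.
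\]
As $Dp_\psi\ge c$, Bernstein's inequality gives $\mathbf P(|Y_\psi|>y)\le2e^{-cy}$ for $y\ge1$. A union bound yields $\E\max_{\psi\in\Psi_j}Y_\psi^2\le C(j+1)^2$. Since $\gamma<2s$, we conclude that
\[
\big(\E\|\tilde f_D-\K f\|_\infty^2\big)^{1/2}\le\frac C{\sqrt D}\sum_{j\ge0}(j+1)\,2^{-j(s-\gamma/2)}\le\frac C{\sqrt D}\,.\qedhere
\]
\end{proof}

\section{Connections with other randomized methods}\label{sec:connections}
In this section, we first compare our encodings with earlier bipolar constructions, and then compare the transform with other methods of random approximation.

\subsection{Signs of Gaussian processes}
Signs of correlated Gaussian variables are an established source of bipolar vectors. Yu et al.~\cite{yu} and Pourmand et al.~\cite{pourmand} invert the arcsine entrywise. This realizes a similarity matrix exactly when its entrywise image under $\tau\mapsto\sin(\pi\tau/2)$ is positive semidefinite. Zhao et al.~\cite{zhao} take signs of random projections of Nystr\"om features, which preserves a normalized kernel to first order. Theorem~\ref{th:exact} prescribes the action of the kernel on a subspace and leaves its entries free. This weaker demand can be met exactly for every step space, with no positivity condition. The expression $\mathcal CU(U^*\mathcal CU)^{-1}U^*\mathcal C$ in its proof is the familiar Nystr\"om formula, applied to an operator $\mathcal C$ that itself depends on the encoding.

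\subsection{Monte Carlo approximation and random features}
Averages of independent rank-one operators, as in Eq.~\eqref{eq:mean}, occur in the Monte Carlo method of Math\'e~\cite{mathe}, which Kunsch~\cite{kunsch} developed for uniform approximation in Hilbert spaces. That method has error of order $D^{-1/2}$ when the associated Gaussian field is continuous. It uses Gaussian values and the inner product of the smoothness space, so in $L^2(X)$ it encodes and decodes with different functions. Random feature expansions with fitted coefficients can converge faster still~\cite{bach}, at the cost of solving a regression problem. Our lower bounds do not apply to these methods. They concern the transform pair of Eq.~\eqref{eq:transform}, which has independent components and uses one encoding in both directions.

\section{Conclusion}
We replaced the second-order limit theorem for the inverse hyperdimensional transform by a uniform bound of arbitrary order that holds for every dimensionality. The optimal rate on $C^s([0,1]^d)$ is $D^{-s/(2s+d)}$ for bipolar encodings and, when $s>d/2$, $D^{-1/2}$ for arbitrary encodings. On a general universe, the optimal mean-square error of bipolar encodings is determined by the radius and the Kolmogorov widths of the class.

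Two questions are left open. The encoding of Theorem~\ref{th:exact} comes from Brouwer's theorem, and we have not shown that it can be computed efficiently. We have also not determined the optimal uniform rate of real-valued encodings for $s\le d/2$.

\end{document}
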